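# Correct-by-Design Control of Parametric Stochastic Systems from a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schön, van Huijgevoort, Haesaert and Soudjani use sub-simulation relations to design one controller for a family of systems with an unknown parameter and additive Gaussian noise. The controller comes with a lower bound on the probability of satisfying a co-safe specification. We give a short, self-contained proof with the same constants. It rests on one observation: the coupling conditions for a valid control refinement are equivalent to a single inequality between expectations. The Gaussian theorem reduces to the overlap of two densities, and the probability bound follows by induction on the closed loop. We also prove the existence of a refinement for each fixed model, transitivity with universally measurable interfaces, and uniqueness of the robust value function when the error $\delta$ is bounded away from zero.

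## I. INTRODUCTION

A controller for a safety-critical system is certified on a model, but the parameters of the physical system are often known only to lie in a set. The certificate is then useful only if the same controller achieves it for every parameter in that set.

Schön et al. [1] obtain such certificates from sub-simulation relations. Their main theorem [1, Thm. 4] relates a nominal model to every member of a nonlinear family with additive Gaussian noise, through a refinement that does not involve the parameter. A dynamic programming result [1, Prop. 1] turns this relation into a guarantee for co-safe specifications. The paper defers its proofs to a journal version [2] and builds on the theory of approximate simulation in [3], [4].

> **Problem 1:** Can these results be proved directly on the closed loop, without that theory?

We answer this question using the inequality (2) below, which compares one step of the refined system with one step of the abstract model. We prove all four theorems and the proposition of [1], and use no result of [1]–[4]. The savings are as follows.

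| Step | Route through [1], [3], [4] | Here |
|---|---|---|
| Gaussian relation | Verify a double integral of three Dirac kernels over the noises | Read off the minimum of two densities |
| State mapping | Pass to a coupling with exact marginals, then condition | Condition the given measure |
| Transitivity | Compose two couplings | Chain two inequalities |
| Probability bound | Build a coupled model, transfer its controllers, and compare value functions on automaton products | One induction on the closed loop |
| Fixed point | Use the operator analysis of [4] | One estimate, which also gives a rate |

Sec. II recalls the definitions. Sec. III proves the inequality and its consequences, and Sec. IV proves the main theorem. Sec. V gives three examples that delimit the statements. The main theorem and its probability guarantee need only the first half of Lemma 1, Prop. 1 and Thm. 3.

**Related work:** The closest work is [2]. We were unable to consult its proofs, so the table compares with the route indicated in [1], and individual steps may overlap with [2]. Obtaining a state mapping by conditioning is due to [3]. The robust operator, the comparison of value functions and the uniqueness statement are in [4].

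Replacing a coupling by inequalities goes back to Strassen [5]; see [6] for approximate liftings. Those results use duality or network flows. We avoid both by fixing the state mapping first. Comparing models through a parameter-free kernel is the idea behind Le Cam's deficiency [7]. The minimum of two densities is the classical maximal coupling [8], which was applied to Gaussian simulation relations in [9]. Our fixed-point estimate adapts a standard device for monotone concave operators [10].

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Preliminaries

State, input and output spaces are Polish. Transition kernels, output maps, the output metric and the labeling are Borel. Relations are analytic sets, a class that contains the Borel sets and is closed under projection.

All other maps and kernels are universally measurable, as the policies of [1] are. Analytic sets are universally measurable, and universal measurability is preserved by composition and by integration against kernels [11, Ch. 7].

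We use two textbook facts. In both, $S$ and $T$ are Polish.

**Disintegration** [11, Prop. 7.27]. Let $\nu_z$ be a finite measure on $S\times T$ that depends measurably on a point $z$ of a measurable space. Then there is a probability kernel $\kappa$, jointly measurable in $(z,s)$, with
$$\nu_z(ds\times dt)=\kappa(dt\,|\,z,s)\,\nu_z(ds\times T).$$
The cited statement is for probability measures. The finite case follows by normalizing, with $\kappa$ constant where $\nu_z=0$.

**Selection** [11, Prop. 7.49]. If $D\subset S\times T$ is analytic, there is a universally measurable map $\sigma$ on the projection of $D$ to $S$ such that $(s,\sigma(s))\in D$.

### B. Models and specifications

A general Markov decision process $\mathbf M=(\mathbb X,x_0,\mathbb U,\mathbf t,h,\mathbb Y)$ starts at $x_0$, moves according to $x_{k+1}\sim\mathbf t(\cdot|x_k,u_k)$, and outputs $h(x_k)$ in the metric space $(\mathbb Y,\mathbf d_{\mathbb Y})$. Hats mark the components of an abstract model $\widehat{\mathbf M}$ with the same output space.

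A labeling $\mathcal L:\mathbb Y\to\Sigma$ turns outputs into letters. A syntactically co-safe LTL formula $\psi$ has a deterministic finite automaton $(Q,q_0,\Sigma,F,\tau)$ whose run on a word visits $F$ exactly when the word satisfies $\psi$ [12].

### C. Sub-simulation relations

Fix a relation $\mathcal R\subset\hat{\mathbb X}\times\mathbb X$ and write $z=(\hat x,x,\hat u)$. An *interface* $\mathbf i$ chooses the input $u=\mathbf i(z)$. A *state mapping* $\mathbf s(d\hat x^+|z,x^+)$ is a probability kernel that updates the abstract state after $x^+$ is observed. Put
$$\hat{\mathbf t}_z=\hat{\mathbf t}(\cdot|\hat x,\hat u),\qquad \mathbf t_z=\mathbf t(\cdot|x,\mathbf i(z)).$$
The next pair of states has the law
$$\bar{\mathbf s}_z(d\hat x^+\times dx^+)=\mathbf s(d\hat x^+|z,x^+)\,\mathbf t_z(dx^+),\tag{1}$$
and $\mathbb E_z$ denotes expectation under this law.

**Definition 1** ([1, Defs. 5–7])**:** We write $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf M$ if there are $\mathcal R$, $\mathbf i$ and a kernel $\boldsymbol v$ such that:

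- **(a)** $(\hat x_0,x_0)\in\mathcal R$, and $\mathbf d_{\mathbb Y}(\hat h(\hat x),h(x))\le\varepsilon$ on $\mathcal R$;
- **(b)** for each $z\in\mathcal R\times\hat{\mathbb U}$, the measure $\boldsymbol v_z$ is concentrated on $\mathcal R$, has marginals at most $\hat{\mathbf t}_z$ and $\mathbf t_z$, and has mass at least $1-\delta$.

A state mapping is *valid* if $\boldsymbol v_z\le\bar{\mathbf s}_z$ for all these $z$.

The error $\delta\ge0$ may depend on $z$, as it does in [1, Thm. 4].

### D. Problem statement

> **Problem 2** ([1])**:** Given models $\mathbf M(\theta)$, $\theta\in\Theta$, a formula $\psi$ and a threshold $p_\psi$, find one controller $\mathbf C$ with $\mathbb P(\mathbf C\times\mathbf M(\theta)\vDash\psi)\ge p_\psi$ for every $\theta\in\Theta$.

## III. CONTROL REFINEMENT VIA A ONE-STEP INEQUALITY

### A. The inequality

The following lemma removes $\boldsymbol v$ from Def. 1.

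**Lemma 1:** *Fix $\mathcal R$, $\mathbf i$ and $\mathbf s$. There is a kernel $\boldsymbol v$ that satisfies (b) and makes $\mathbf s$ valid if and only if*
$$\mathbb E_z\big[g(\hat x^+)\,\mathbf 1_{\mathcal R}(\hat x^+,x^+)\big]\ \ge\ \int g\,d\hat{\mathbf t}_z-\delta\tag{2}$$
*for all $z\in\mathcal R\times\hat{\mathbb U}$ and all measurable $g:\hat{\mathbb X}\to[0,1]$.*

*Proof.* Given $\boldsymbol v$, the left side of (2) is at least
$$\int g\,d\boldsymbol v_z=\boldsymbol v_z(\mathcal R)-\int(1-g)\,d\boldsymbol v_z\ \ge\ 1-\delta-\int(1-g)\,d\hat{\mathbf t}_z,$$
and the last expression is the right side of (2).

Conversely, assume (2) and let $m_z(B)=\bar{\mathbf s}_z\big((B\times\mathbb X)\cap\mathcal R\big)$. Let $p$ and $\hat p$ be densities of $m_z$ and $\hat{\mathbf t}_z$ with respect to their sum. To make them jointly measurable in $(z,\hat x^+)$, disintegrate the measure on $\hat{\mathbb X}\times\{0,1\}$ that equals $m_z$ on one copy and $\hat{\mathbf t}_z$ on the other. Define
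$$\boldsymbol v_z=\min\{1,\hat p/p\}(\hat x^+)\;\mathbf 1_{\mathcal R}\;\bar{\mathbf s}_z,$$
where the first factor is $1$ if $p=0$.

This measure is concentrated on $\mathcal R$ and is at most $\bar{\mathbf s}_z$, so its second marginal is at most $\mathbf t_z$. Its first marginal has density $\min\{p,\hat p\}\le\hat p$. With $B=\{p<\hat p\}$, its mass is $m_z(B)+1-\hat{\mathbf t}_z(B)$. This is at least $1-\delta$ by (2) with $g=\mathbf 1_B$. ∎

### B. Valid refinements and transitivity

**Theorem 1** ([1, Thm. 1])**:** *For any two fixed models with $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf M$, a valid state mapping exists.*

*Proof.* Disintegrate $\boldsymbol v_z$ with respect to $x^+$ and call the resulting kernel $\mathbf s$. Then
$$\boldsymbol v_z=\mathbf s(d\hat x^+|z,x^+)\,\boldsymbol v_z(\hat{\mathbb X}\times dx^+)\le\mathbf s(d\hat x^+|z,x^+)\,\mathbf t_z(dx^+)=\bar{\mathbf s}_z.\qquad∎$$

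Here and below, a map constructed for $(\hat x,x)\in\mathcal R$ is extended by a constant elsewhere.

**Theorem 2** ([1, Thm. 2])**:** *If $\widetilde{\mathbf M}\preceq^{\delta_1}_{\varepsilon_1}\widehat{\mathbf M}$ and $\widehat{\mathbf M}\preceq^{\delta_2}_{\varepsilon_2}\mathbf M$ with constants $\delta_1,\delta_2$, then $\widetilde{\mathbf M}\preceq^{\delta_1+\delta_2}_{\varepsilon_1+\varepsilon_2}\mathbf M$, with an analytic relation and a universally measurable interface.*

*Moreover, if the second hypothesis holds for all $\mathbf M(\theta)$ with a common relation, interface and valid state mapping, then so does the conclusion.*

*Proof.* Let $(\mathcal R_j,\mathbf i_j,\mathbf s_j)$, $j=1,2$, be the data of the two relations, with valid state mappings either given or supplied by Thm. 1. Let $\mathcal R$ consist of the pairs $(\tilde x,x)$ for which some $\hat x$ satisfies $\tilde x\mathcal R_1\hat x$ and $\hat x\mathcal R_2x$. Select such a point $\hat x=\sigma(\tilde x,x)$. The initial states are related, and the triangle inequality gives the rest of (a).

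For $z=(\tilde x,x,\tilde u)$ put
$$z_1=(\tilde x,\hat x,\tilde u),\qquad \hat u=\mathbf i_1(z_1),\qquad z_2=(\hat x,x,\hat u),\qquad \mathbf i(z)=\mathbf i_2(z_2).$$
Let $\mathbf s$ draw $\hat x^+\sim\mathbf s_2(\cdot|z_2,x^+)$ and then $\tilde x^+\sim\mathbf s_1(\cdot|z_1,\hat x^+)$. Given $g:\tilde{\mathbb X}\to[0,1]$, set
$$\hat g(\hat x^+)=\int g(\tilde x^+)\,\mathbf 1_{\mathcal R_1}(\tilde x^+,\hat x^+)\,\mathbf s_1(d\tilde x^+|z_1,\hat x^+).$$
Since $\mathbf 1_{\mathcal R}\ge\mathbf 1_{\mathcal R_1}\mathbf 1_{\mathcal R_2}$, two applications of (2) give
$$
\begin{aligned}
\mathbb E_z[g\mathbf 1_{\mathcal R}]&\ge\mathbb E_{z_2}[\hat g\mathbf 1_{\mathcal R_2}]\ge\int\hat g\,d\hat{\mathbf t}(\cdot|\hat x,\hat u)-\delta_2\\
&=\mathbb E_{z_1}[g\mathbf 1_{\mathcal R_1}]-\delta_2\ge\int g\,d\tilde{\mathbf t}(\cdot|\tilde x,\tilde u)-\delta_1-\delta_2.
\end{aligned}
$$
Lemma 1 yields (b) and the validity of $\mathbf s$. The last assertion holds because $\mathcal R$, $\mathbf i$ and $\mathbf s$ were built from the $(\mathcal R_j,\mathbf i_j,\mathbf s_j)$ alone. ∎

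For state-dependent errors, the same proof gives $\delta(z)=\delta_1(z_1)+\delta_2(z_2)$.

### C. Temporal logic control

Let $\delta$ depend only on $(\hat x,\hat u)$. We recall the robust operators of [1], [4]. For $V:\hat{\mathbb X}\times Q\to[0,1]$, put
$$
\begin{aligned}
\bar\tau(q,\hat x)&=\{\tau(q,\mathcal L(y)):\mathbf d_{\mathbb Y}(y,\hat h(\hat x))\le\varepsilon\},\\
GV(\hat x,q)&=\min_{q'\in\bar\tau(q,\hat x)}\max\{\mathbf 1_F(q'),V(\hat x,q')\}.
\end{aligned}
$$
For a policy $\mu(d\hat u|\hat x,q)$, let $\hat{\mathbf t}^\mu$ and $\delta^\mu$ be the averages of $\hat{\mathbf t}$ and $\delta$ over $\hat u$. Define
$$\mathbf T^\mu V(\hat x,q)=\max\Big\{0,\ \int GV(\hat x^+,q)\,\hat{\mathbf t}^\mu(d\hat x^+|\hat x,q)-\delta^\mu(\hat x,q)\Big\},$$
and $\mathbf T^*V=\sup_\mu\mathbf T^\mu V$. These operators are monotone and preserve the range $[0,1]$.

The sets $\{\hat x:q'\in\bar\tau(q,\hat x)\}$ are analytic, so $G$ and $\mathbf T^\mu$ preserve measurability. For nonmeasurable $V$ we read the integral as an outer integral. No measurability assumption on $\mathbf T^*$ is then needed.

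The *refined controller* $\mathbf C_\mu$ stores $\hat x$ and the location $q$ that the automaton has reached on the true outputs. It draws $\hat u\sim\mu(\cdot|\hat x,q)$ and applies $\mathbf i(z)$. After observing $x^+$, it draws $\hat x^+$ from $\mathbf s$ and sets $q^+=\tau(q,\mathcal L(h(x^+)))$.

**Proposition 1** ([1, Prop. 1], with a rate)**:** *Let $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf M$ with a valid state mapping.*

1. *For every policy $\mu$ and every $l\ge0$, the function $V_l=(\mathbf T^\mu)^l0$ satisfies*
$$\mathbb P(\mathbf C_\mu\times\mathbf M\vDash\psi)\ge GV_l(\hat x_0,q_0).\tag{3}$$
2. *Suppose $\delta\ge\delta_0$ for a constant $\delta_0\in(0,1]$. Then each $\mathbf T\in\{\mathbf T^\mu,\mathbf T^*\}$ has a unique fixed point $V_\infty$, and $0\le V_\infty-\mathbf T^l0\le(1-\delta_0)^l$.*
3. *Suppose also that $\mu^*$ attains the supremum at the fixed point $V^*_\infty$ of $\mathbf T^*$. Then*
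$$\mathbb P(\mathbf C_{\mu^*}\times\mathbf M\vDash\psi)\ge GV^*_\infty(\hat x_0,q_0).$$

The last quantity is the robust satisfaction probability $\mathcal S^*_{\varepsilon,\delta}$ of [1], where $\mu^*$ is likewise taken to be a maximizer.

*Proof.* 1) Let $P_l(\hat x,x,q)$ be the probability that the closed loop visits $F$ in one of the next $l$ steps. We show by induction that $P_l(\hat x,x,q)\ge V_l(\hat x,q)$ whenever $(\hat x,x)\in\mathcal R$. Both sides vanish for $l=0$.

If $(\hat x^+,x^+)\in\mathcal R$, then $q^+\in\bar\tau(q,\hat x^+)$ by (a). The induction hypothesis therefore gives
$$\max\{\mathbf 1_F(q^+),P_l(\hat x^+,x^+,q^+)\}\ \ge\ GV_l(\hat x^+,q)\,\mathbf 1_{\mathcal R}(\hat x^+,x^+).\tag{4}$$
Take $\mathbb E_z$, apply (2) with $g=GV_l(\cdot,q)$, and average over $\hat u\sim\mu$. The left side becomes $P_{l+1}(\hat x,x,q)$. Since this is also nonnegative, it is at least $\mathbf T^\mu V_l(\hat x,q)$. This completes the induction.

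Now use (4) with $(\hat x^+,x^+,q)=(\hat x_0,x_0,q_0)$. Its left side is the probability of acceptance by time $l$, so (3) follows.

2) For $r\in[0,1]$, both $G$ and the integral commute with the map $V\mapsto(1-r)V+r$. Split $\delta^\mu$ as $(1-r)\delta^\mu+r\delta^\mu$ and put $r'=(1-\delta_0)r$. Then
$$\mathbf T\big((1-r)V+r\big)\le(1-r)\mathbf TV+r'\le(1-r')\mathbf TV+r'.$$
Starting from $r=1$, induction and monotonicity give
$$\mathbf T^l0\le\mathbf T^l1\le(1-r_l)\mathbf T^l0+r_l,\qquad r_l=(1-\delta_0)^l.$$
So the increasing sequence $\mathbf T^l0$ and the decreasing sequence $\mathbf T^l1$ have a common limit $V_\infty$, at the stated rate. Both $\mathbf TV_\infty$ and any fixed point lie between the two sequences, and hence equal $V_\infty$.

3) The function $V^*_\infty$ is also fixed by $\mathbf T^{\mu^*}$. By part 2 it is the limit of $(\mathbf T^{\mu^*})^l0$. Let $l\to\infty$ in (3). ∎

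**Remark 1:** Our interfaces are maps, as in [1, Def. 6]. For a randomized interface, read $\mathbf t_z$ as an average over the input. Lemma 1, Thm. 1 and Prop. 1 are unchanged. For the first assertion of Thm. 2, average the chain of inequalities over $\hat u$ and let $\mathbf s$ be the conditional law of $\tilde x^+$ given $x^+$.

## IV. SIMULATION RELATIONS FOR LINEAR AND NONLINEAR SYSTEMS

### A. The main theorem

Let $f$ and $\Theta$ be Borel, and consider the family on $\mathbb R^n$
$$\mathbf M(\theta):\quad x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad y_k=h(x_k),\tag{5}$$
with independent $w_k\sim\mathcal N(0,I)$. The nominal model is $\widehat{\mathbf M}=\mathbf M(\theta_0)$, with $\hat x_0=x_0$. Write $\varphi_n$ for the standard normal density on $\mathbb R^n$, write $\Phi$ for the standard normal distribution function, and put
$$\gamma(x,u,\theta)=f(x,u;\theta)-f(x,u;\theta_0).$$

The data proposed in [1, Sec. IV-B] are the identity relation, the interface $u=\hat u$, and the state mapping
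$$\hat x^+=x^+-f(x,u;\theta_0)+f(\hat x,\hat u;\theta_0).\tag{6}$$
The kernel $\boldsymbol v_z$, written there with Dirac kernels, is the image of the measure $\min\{\varphi_n(w),\varphi_n(w+\gamma)\}\,dw$ under
$$w\mapsto\big(f(\hat x,\hat u;\theta_0)+\gamma+w,\ \ f(x,u;\theta)+w\big).\tag{7}$$

**Theorem 3** (main theorem, [1, Thm. 4])**:** *For every $\theta\in\Theta$, these data give $\widehat{\mathbf M}\preceq^\delta_0\mathbf M(\theta)$ with*
$$\delta(\hat x,\hat u)=\sup_{\theta\in\Theta}\Big\{1-2\Phi\big(-\tfrac12\|\gamma(\hat x,\hat u,\theta)\|\big)\Big\},\tag{8}$$
*and the state mapping (6) is valid.*

*Proof.* Condition (a) holds because the initial states and output maps agree. Let $\hat x=x$ and $\hat u=u$, and let $p$ and $\hat p$ be the Gaussian densities of $\mathbf t_z$ and $\hat{\mathbf t}_z$.

Then (6) reads $\hat x^+=x^+$, so $\bar{\mathbf s}_z$ is the measure $p(\xi)\,d\xi$ placed on the diagonal. Both coordinates of (7) equal $\xi=f(x,u;\theta)+w$, so $\boldsymbol v_z$ is $\min\{p(\xi),\hat p(\xi)\}\,d\xi$ placed on the diagonal. Hence $\boldsymbol v_z$ is concentrated on $\mathcal R$, satisfies both marginal bounds, and is at most $\bar{\mathbf s}_z$.

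To find its mass, choose orthonormal coordinates in which the two means are $(\pm a,0,\dots,0)$, where $a=\|\gamma\|/2$. Integrating out the other coordinates leaves
$$\int_{\mathbb R}\min\{\varphi_1(r-a),\varphi_1(r+a)\}\,dr=\int_{\mathbb R}\varphi_1(|r|+a)\,dr=2\Phi(-a)\ge1-\delta.\qquad∎$$

The linear theorem [1, Thm. 3] is the case $f(x,u;\theta)=Ax+Bu+\theta$ with $\theta_0=0$, for which $\gamma=\theta$. The proof does not require $\theta_0\in\Theta$.

**Remark 2:** The value (8) is the smallest possible for this relation and interface. Indeed, a measure on the diagonal has equal marginals, so (b) bounds its density by $\min\{p,\hat p\}$. For a positive definite noise covariance $W$, a linear change of variables replaces $\|\gamma\|$ by $\|W^{-1/2}\gamma\|$.

### B. One controller for all parameters

**Corollary 1:** *For the family (5) and any policy $\mu$ on $\widehat{\mathbf M}$, the controller $\mathbf C_\mu$ does not depend on $\theta$. Prop. 1 applies to it for every $\theta\in\Theta$, with $\varepsilon=0$ and $\delta$ as in (8).*

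*If $\widetilde{\mathbf M}\preceq^{\delta_1}_{\varepsilon_1}\widehat{\mathbf M}$ with constant $\delta_1$, the same holds for policies on $\widetilde{\mathbf M}$, with errors $\varepsilon_1$ and $\delta_1+\sup\delta$.*

*Proof.* The relation, interface and state mapping of Thm. 3 do not involve $\theta$. By Thm. 2, neither do their composites with those of $\widetilde{\mathbf M}$. Apply Prop. 1 to each $\mathbf M(\theta)$. ∎

This solves Prob. 2 whenever the resulting bound is at least $p_\psi$.

## V. CASE STUDIES

### A. A linear system

The linear example of [1] has $\Theta=[-0.09,0.09]^2$ and noise covariance $W=0.5I$. Thus $\sup_\theta\|W^{-1/2}\theta\|=0.18$. By Remark 2, the best error on $\mathbb R^2$ for the identity relation and interface is $1-2\Phi(-0.09)\approx0.072$. The value $0.051$ reported in [1] corresponds to covariance $I$.

### B. Theorem 1 concerns one model at a time

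Take $\hat{\mathbb X}=\{-1,1\}$, $\mathbb X=\{-1,0,1\}$ and $\mathcal R=\{|\hat x-x|\le1\}$, with a single input and with outputs equal to states. Both models start at $1$. The abstract model jumps to a uniform point of $\hat{\mathbb X}$. For $\theta=\pm1$, the model $\mathbf M(\theta)$ jumps to a uniform point of $\{0,\theta\}$.

Placing mass $\frac12$ on each of $(\theta,\theta)$ and $(-\theta,0)$ shows that $\widehat{\mathbf M}\preceq^0_1\mathbf M(\theta)$. However, (2) with $g=\mathbf 1_{\{-\theta\}}$ requires
$$\tfrac12\,\mathbf s(\{-\theta\}|z,0)\ge\tfrac12-\delta.$$
Adding the two inequalities shows that a common state mapping needs $\delta\ge\frac14$. Independence of $\theta$ must therefore come from a construction such as Thm. 3.

### C. Theorem 2 needs more than Borel interface maps

There is a closed set $D\subset\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ with full first projection and no Borel selector [13, Sec. 18]. Consider three deterministic models with input space $D$.

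In the first step, the input $(a,b)$ takes $\widetilde{\mathbf M}$ and $\mathbf M$ to the state $a$, and takes $\widehat{\mathbf M}$ to the state $(a,b)$. All three output $a$. In the second step, $\widetilde{\mathbf M}$ and $\widehat{\mathbf M}$ enter an absorbing state with output "good". The model $\mathbf M$ does so if its input has first coordinate $a$, and otherwise enters an absorbing state with output "bad".

Relating states with equal outputs gives $\widetilde{\mathbf M}\preceq^0_0\widehat{\mathbf M}\preceq^0_0\mathbf M$ with Borel data. The interfaces copy the input, except that in the second step $\mathbf M$ receives the state of $\widehat{\mathbf M}$.

Any relation giving $\widetilde{\mathbf M}\preceq^0_0\mathbf M$ contains every pair $(a,a)$. Its interface at these pairs, with $\tilde u$ fixed, gives a selector for $D$ and so is not Borel.

## VI. CONCLUSIONS

The coupling conditions for a valid control refinement amount to the single inequality (2). For additive Gaussian noise they follow from the overlap of two densities. Iterating the inequality along the closed loop gives the guarantee of [1], and chaining it across models gives transitivity. Only the final integral in Thm. 3 uses the Gaussian form, so the same argument applies to any additive noise with a density, with the corresponding overlap in place of $2\Phi(-\|\gamma\|/2)$.
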